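\documentclass[10pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sP}{\mathsf P}
\newcommand{\sK}{\mathsf K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\negl}{O(d^{-\infty})}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\He}{He}

\title{Learning multi-index models with SGLD:\\
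Polynomial-time guarantees for multilayer neural networks\\
and the critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general finite-time guarantees for training neural networks with Langevin
algorithms are exponential in the dimension. We remove this exponential dependence
for Gaussian multi-index models, in which the label depends on an unknown
$k$-dimensional projection of a $d$-dimensional input. The algorithm is plain
stochastic gradient Langevin dynamics (SGLD) with weight decay, applied to a fully
connected tanh network with two hidden layers. All layers are trained together from a
Gaussian initialization, with one step size and one temperature. For every smooth
bounded link function with leap $\ell$, we prove that SGLD at inverse temperature
$\beta=O(d^{\ell})$ recovers the hidden subspace and reaches any fixed excess
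population risk. It needs $d^{O(\ell)}$ steps and $O(d^{\ell+1+\kappa})$ samples, for
any $\kappa>0$. The exponents depend neither on $k$ nor on the accuracy, and no
genericity of the link is assumed. The exponent of the temperature is sharp. After a
simple preprocessing of the data the result covers arbitrary links. In particular,
every fixed bias-free ReLU network, of any depth, is learned from $O(d^{3+\kappa})$
samples in time $d^{O(1)}$.
\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \cite{WT,RRT} minimizes a non-convex risk
$R$ by simulating the Langevin SDE
\begin{equation}\label{sde}
 \mathrm d\Theta_t=-\nabla u(\Theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,
\end{equation}
where $u$ is the sum of $\beta R$ and a regularizer, and $\beta>0$ is the inverse
temperature. The invariant law is $\pi\propto e^{-u}$. The algorithm is
\begin{equation}\label{sgld}
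 \theta_{j+1}=\theta_j-\eta\,\nabla\hat u(\theta_j;x_{j+1},y_{j+1})
 +\sqrt{2\eta}\,\xi_{j+1},
\end{equation}
where $\nabla\hat u$ is the unbiased estimate of $\nabla u$ computed from one data
point and the $\xi_j$ are independent standard Gaussian vectors.

For multilayer networks $\nabla u$ grows superlinearly. Lovas, Lytras, R\'asonyi and
Sabanis \cite{TUSLA} dealt with this by a tamed version of \eqref{sgld}, called TUSLA,
and proved that it finds approximate minimizers of the population risk in finite time.
Their constants are exponential in the dimension. They saw no such behaviour in
experiments, and suggested that it is absent from non-pathological problems. Some
structure in the data is needed for this, since learning neural networks is hard in
general under cryptographic assumptions \cite{DV}.

The standard structured model in high dimension is the \emph{multi-index model}. The
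input $X$ is standard Gaussian in $\R^d$, and the label depends on $X$ through $k$
unknown directions. Kernel methods, and hence networks that stay close to their
linearization, need a number of samples whose exponent grows with the polynomial
degree required to approximate the target \cite{GMMM}. To do better, a network has to
find the hidden directions. Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM23}
conjectured that the time gradient-based training needs for this is governed by an
integer $\ell$, the \emph{leap}, which can be much smaller than the degree. The
available proofs concern special links, train the layers one after another, or replace
the network by an idealized model.

We prove that \eqref{sgld}, run on an ordinary tanh network of the kind studied in
\cite{TUSLA}, learns every multi-index model with a smooth bounded link in
$d^{O(\ell)}$ steps. We also identify $\beta\asymp d^\ell$ as the critical inverse
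temperature for the class of links with leap $\ell$. The proof does not use
convergence to $\pi$. It rests on the dissipation of free energy and on one
integration by parts, along a vector field that rotates the first layer towards the
hidden subspace.

We end this section with notation. The Euclidean and Frobenius norms are denoted by
$|\cdot|$, and $\partial_H$ is the derivative in the direction $H$. The orthonormal
Hermite polynomials are $\He_\alpha$, $\alpha\in\mathbb N^k$, and
$|\alpha_I|=\sum_{i\in I}\alpha_i$. The dimension $d$ is assumed large. The symbols
$C$, $\lesssim$, $O(\cdot)$ and $o(\cdot)$ may depend on the quantities
$g,q,\kappa,b,\varepsilon,\delta$ fixed below, and on an order of differentiation or
integrability. They never depend on $d$ or on the hidden subspace. A quantity is
\emph{negligible}, written $\negl$, if it is $O(d^{-m})$ for every $m$.

\section{Main results and assumptions}

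\subsection{Assumptions and key observations}

\begin{assumption}\label{A1}
The data $(X,Y)\in\R^d\times\R^p$ have law $\sP$, with $X\sim\mathcal N(0,I_d)$,
$|Y|\le1$ and
\[
 \E[Y\mid X]=g(U^\top X).
\]
The unknown matrix $U\in\R^{d\times k}$ has orthonormal columns. The unknown link
$g:\R^k\to\R^p$ does not depend on $d$, has bounded derivatives of all orders, and is
not constant along any direction.
\end{assumption}

The last condition only says that $k\ge1$ is minimal. Boundedness and smoothness are
removed in Section~\ref{sec:ex}. Given an orthonormal basis of $\R^k$, write
$g=\sum_\alpha g_\alpha\He_\alpha$ in the corresponding coordinates.

\begin{definition}\label{def:leap}
The \emph{leap} of $g$ is the least integer $\ell$ with the following property. For
every orthonormal basis and every non-empty $I\subset\{1,\dots,k\}$, there is $\alpha$
with $g_\alpha\ne0$ and $1\le|\alpha_I|\le\ell$.
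\end{definition}

This is the isotropic leap of \cite{ABM23}. Whichever directions are already known,
some new direction appears in $g$ with degree at most $\ell$. For $k=1$ the leap is the
degree of the first non-constant Hermite term.

\begin{remark}
The coefficients $g_\alpha$ depend continuously on the basis, and $O(k)$ is compact.
Hence $\ell$ is finite. For the same reason there are $c_0>0$ and $D_0<\infty$ such
that, for every basis and every non-empty $I$,
\begin{equation}\label{leap}
 \sum_{|\alpha|\le D_0,\ 1\le|\alpha_I|\le\ell}|g_\alpha|^2\ \ge\ c_0 .
\end{equation}
\end{remark}

\subsection{The algorithm and main results}

The network has hidden layers of widths $q$ and $N$:
\[
 f_\theta(x)=A\tanh\big(Vh(Wx)\big),\qquad h(z)=(\tanh z_1,\dots,\tanh z_q,1),
\]
where $\theta=(W,V,A)\in\R^{q\times d}\times\R^{N\times(q+1)}\times\R^{p\times N}$.
Let $\sP_n$ be the empirical law of $n$ independent samples, and put $\sP_\infty=\sP$.
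The norms of $L^2(\sP)$ and $L^2(\sP_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. We write
$g$ also for the function $g(U^\top x)$. The training loss and the excess population
risk are
\[
 R(\theta)=\tfrac12\|f_\theta-y\|_n^2,\qquad \cE(\theta)=\|f_\theta-g\|^2 .
\]
We run \eqref{sgld} with data points drawn independently from $\sP_n$, and with
\[
 \hat u(\theta;x,y)=\frac\beta2|f_\theta(x)-y|^2+\frac d2|W|^2
 +\frac1{2\omega^2}|V|^2+\frac N2|A|^2,\qquad u=\sP_n\hat u .
\]
The initial value $\theta_0$ has the Gaussian law $\gamma$ associated with the weight
decay. Its entries are independent and centred, with variances $1/d$, $\omega^2$ and
$1/N$ in the three layers. The algorithm makes $T=\tau/\eta$ steps.

\begin{assumption}\label{A2}
The numbers $q\ge k+2$, $\kappa\in(0,1/2]$ and $b<\infty$ are fixed, and
$\omega=d^{\kappa/(10q)}$. With the absolute constant $c$ of Lemma~\ref{L:disc},
\[
 d\le\beta\le\tau,\qquad \tau^{100}\le N\le d^{\,b},\qquad \eta\le N^{-c}.
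\]
Either $\beta d^{1+\kappa}\le n\le d^{\,b}$, or $n=\infty$ (online training).
\end{assumption}

Let $\Pi=\Pi(W)$ be the orthogonal projection onto the row space of $W$. The overlap
of the first layer with the hidden subspace is the matrix
\[
 Q=U^\top\Pi U,\qquad 0\preceq Q\preceq I_k .
\]
Probabilities in the theorems refer to both the sample and the algorithm.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $g$ have leap $\ell$. For every
$\varepsilon\in(0,1)$ there are $K_*$ and $d_0$, depending only on
$g,q,\kappa,b,\varepsilon$, such that for $d\ge d_0$ and $\beta\ge K_*d^{\ell}$,
\[
 \frac1T\sum_{j=0}^{T-1}\Prob\Big(\cE(\theta_j)\le\varepsilon\ \text{ and }\
 Q(\theta_j)\succeq(1-\varepsilon)I_k\Big)\ \ge\ 1-\varepsilon .
\]
\end{theorem}

In particular, one may take $\beta=\tau=K_*d^\ell$, $N=\lceil\tau^{100}\rceil$ and
$\eta\asymp N^{-c}$. Then $O(d^{\ell+1+\kappa})$ samples suffice. The size of the
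network and the number of steps are $O(d^{c'\ell})$, where $c'$ is an \emph{absolute}
constant. The next result shows that the exponent of the temperature cannot be lowered.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $g_\alpha=0$ whenever
$1\le|\alpha|<\ell_0$, where $\ell_0\ge2$, and that $\beta\le d^{\ell_0-\delta}$ for a
fixed $\delta>0$. Then, for every $\varepsilon>0$,
\[
 \max_{j\le T}\ \Prob\big(\cE(\theta_j)\le\|g-\sP g\|^2-\varepsilon\big)
 \longrightarrow0\qquad(d\to\infty).
\]
\end{theorem}

Theorem~\ref{T2} applies with $\ell_0=\ell$ to every single-index model with
$\ell\ge2$. In that case SGLD does no better than a constant predictor, for any
polynomial horizon $\tau$.

\begin{remark}\label{R:tame}
Both theorems remain true if the drift in \eqref{sgld} is tamed as in \cite{TUSLA},
that is, divided by $1+\sqrt\eta\,|\theta_j|^{2r}$. The constant $c$ then depends on
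$r$. The proof is in Appendix~\ref{app:disc}.
\end{remark}

\section{Comparison with related work and our contributions}

The bounds of \cite{RRT,TUSLA} hold for general data and are exponential in the
dimension. Later analyses of tamed schemes, such as \cite{kTULA}, improve the
dependence on the step size and assume a log-Sobolev inequality. For very wide
networks, Tiwary, Jhajharia and Banerjee \cite{TJB} prove functional inequalities with
constants close to those of the prior. Tsipory et al.\ \cite{TGHSS} bound the training
loss of the Langevin diffusion through the conditioning of the tangent kernel. Neither
work addresses the recovery of hidden features. Mean-field Langevin dynamics learns
multi-index models from a nearly linear number of samples \cite{MWE}, but the
worst-case running time proved there is exponential in the effective dimension. For
isotropic inputs this dimension is of order $d$.

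On the side of feature learning, \cite{ABM22} treats generic Boolean functions of leap
one, and \cite{ABM23} treats a family of sums of Hermite monomials. Both train the
layers one after another, as do \cite{DKLPS,ZWFL}. Simultaneous training has been
analysed for particular targets, such as XOR \cite{Gl} and additive models \cite{RNWL}.
The sample complexity of efficient algorithms is $d^{\ell_*/2\vee1}$ in the low-degree
model, where $\ell_*$ is the generative leap, and it is attained by a spectral method
\cite{DLB}. An exponent linear in the leap is therefore the natural target.

The closest work is that of Bietti, Bruna and Pillaud-Vivien \cite{BBP}. They treat
general links in an idealized model. The link is refitted exactly and
nonparametrically at every instant, and a $k$-dimensional subspace follows the
population gradient flow on the Grassmannian. The function $L$ below, its Hermite
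expansion and its hierarchy of saddle points are from that paper. To our knowledge,
Theorem~\ref{T1} is the first guarantee with exponent $O(\ell)$ that covers all such
links for a finite network whose layers are trained simultaneously on finitely many
samples.

The proof has two new ingredients. Proposition~\ref{P:force} shows that the mean force
on the first layer is $\frac\beta2\nabla L$, up to an error too small to create traps
near degenerate saddles. Lemma~\ref{L:rot} treats all saddles at once: along a
suitable rotation, the Langevin noise repels each eigenvalue of $Q$ from zero, and the
signal pushes it towards one.

Several tools are borrowed. Guarantees from small Fisher information, without mixing,
appear in \cite{BCESZ,LMRRW}, and the free energy is used in a related way in
\cite{HWVSS,TGHSS}. The pathwise comparison of SGLD with its diffusion follows
\cite{RRT}. That Gaussian noise hides the gradient noise was observed in \cite{DNR}.
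The entropic trap behind Theorem~\ref{T2} is of the type found for tensor PCA in
\cite{BGJ}.

\section{Preliminary estimates}\label{sec:pre}

Assumptions \ref{A1} and \ref{A2} are in force. The proofs of the lemmas and of
Proposition~\ref{P:force} are in the Appendix. Note that $\beta,\tau,N$ are at most
polynomial in $d$, that $\omega$ is a positive power of $d$, and that $q\ge3$ and
$\omega^{5q}\le d^{1/4}$.

We first describe the best predictor for a given first layer. Put
\[
 s(W)=|WW^\top-I_q|^2,\qquad\cW=\{W:s(W)\le1/4\},\qquad W^+=W^\top(WW^\top)^{-1}.
\]
On $\cW$ the eigenvalues of $WW^\top$ lie in $[1/2,3/2]$. Define
\begin{equation}\label{gW}
 g_W(z)=\E[Y\mid WX=z]=\E\,g\big(U^\top W^+z+U^\top(I-\Pi)X\big),
\end{equation}
and
\[
 G_W(x)=g_W(Wx),\qquad L(W)=\|G_W\|^2,\qquad D_H=\partial_HG_W .
\]
Both $G_W$ and $L$ depend on $W$ only through $\Pi$. In an eigenbasis of $Q$, with
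eigenvalues $\lambda=(\lambda_1,\dots,\lambda_k)$, the columns of $U$ can be written as
$\sqrt{\lambda_i}\,w_i+\sqrt{1-\lambda_i}\,w_i'$. Here the $2k$ vectors $w_i,w_i'$ are
orthonormal, $\Pi w_i=w_i$ and $\Pi w_i'=0$. Mehler's formula gives
\begin{equation}\label{mehler}
 G_W(x)=\sum_\alpha g_\alpha\lambda^{\alpha/2}\He_\alpha(w_1\cdot x,\dots,w_k\cdot x),
 \qquad L=\sum_\alpha|g_\alpha|^2\lambda^\alpha .
\end{equation}
Consequently
\begin{equation}\label{pyth}
 \cE(\theta)=\|g\|^2-L(W)+\|f_\theta-G_W\|^2,\qquad
 \|g\|^2-L\le(1-\lambda_{\min})\sum_\alpha|\alpha||g_\alpha|^2 .
\end{equation}

Next, write $a=\sqrt N A$, $\Phi_V(z)=N^{-1/2}\tanh(Vh(z))$ and $f_a=a\Phi_V$, so that
$f_\theta(x)=f_a(Wx)$ and $|\Phi_V|\le1$. Let $\sK_V(z,z')=\Phi_V(z)\cdot\Phi_V(z')$,
let $\sK$ be its mean under $\gamma$, and let $v_i$ be the rows of $V$. Put
\[
 \cV_0=\Big\{V:\ \max_i|v_i|\le\omega^2,\quad
 \|\sK_V-\sK\|_{L^2(\mathcal N(0,2I_q)^{\otimes2})}\le\beta^{-16}\Big\}.
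\]
Let $\chi(V)=(1-\operatorname{dist}(V,\cV_0))_+$, and let $\cV$ be the support of
$\chi$. The map $V\mapsto\sK_V$ is $CN^{-1/2}$-Lipschitz in the supremum norm. So both
bounds defining $\cV_0$ hold on $\cV$ up to a factor $2$.

When $W$ and a direction $H$ with $|H|=1$ are fixed, we identify a function $\phi$ on
$\R^q$ with $\phi(Wx)$, and we write $\dot\phi=\nabla\phi(Wx)Hx$.

\begin{lemma}\label{L:approx}
The following hold uniformly in $W\in\cW$, $V\in\cV$ and $|H|=1$.
\begin{enumerate}
\item[(a)] $|\nabla^jf_a|\lesssim\omega^{2j}|a|$ for all $j$. Moreover
$\Phi_V=\Phi'+\Phi''$, where $\sup(|\Phi''|+|\nabla\Phi''|)$ is negligible and the
coordinates of $\Phi'$ lie in a fixed linear space of dimension $O(\omega^{3q})$.
\item[(b)] If $|\nabla^j\phi|\lesssim d\,\omega^{2j}$ for all $j$, then
$\|\dot\phi\|\lesssim\omega^3\|\phi\|+\negl$.
\item[(c)] If $|\nabla^j\psi(z)|\lesssim1+|z|$ for all $j\ge0$, then there is $a$ with
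$|a|\lesssim\omega^{2q}$ and $\|f_a-\psi\|\lesssim\omega^{2q}\beta^{-4}$.
\end{enumerate}
\end{lemma}

Consider the functions $y$, $f_a$ and $\dot f_a$, where $W\in\cW$, $V\in\cV$, $|H|=1$
and $|a|\le\omega^{2q+1}$. Let $\mathcal F$ be the class of signed sums of at most four
scalar products of two such functions.

\begin{lemma}\label{L:emp}
Let $n<\infty$. Except on an event of negligible probability, all sample points satisfy
$|x|\le2\sqrt d$, and
\begin{equation}\label{bern}
 \beta\,|\sP_n\varphi-\sP\varphi|\lesssim\omega^{-4q}\sqrt\beta\,\|\varphi\|+1
 \qquad\text{for all }\varphi\in\mathcal F .
\end{equation}
\end{lemma}

From now on we condition on such a sample. For $n=\infty$, \eqref{bern} is trivial.
Let $\E^{W,V}$ denote expectation over the last layer under $\pi(\,\cdot\mid W,V)$, and
put
\[
 \err(H)=d^{1/4}|H|+\omega^{-1}\sqrt\beta\,\|D_H\| .
\]

\begin{proposition}\label{P:force}
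For $W\in\cW$, $V\in\cV$ and $H\in\R^{q\times d}$,
\[
 \Big|\E^{W,V}[\beta\,\partial_HR]+\frac\beta2\,\partial_HL\Big|\lesssim\err(H),
 \qquad \E^{W,V}\|f_\theta-G_W\|^2\lesssim\frac{d^{1/4}}\beta .
\]
Also $\E^{W,V}\big[\|f_a-y\|_n^2+\|\dot f_a\|_n^2\big]\lesssim d^2$ when $|H|=1$.
\end{proposition}

We turn to the dynamics. Let $\Theta_t=(W_t,V_t,A_t)$ solve \eqref{sde} with
$\Theta_0\sim\gamma$. Denote its law by $\mu_t$, and its relative Fisher information by
$\mathcal I(t)=\int|\nabla\log(\mu_t/\pi)|^2\,\mathrm d\mu_t$. Let $\bar\theta_t$ be
the Brownian interpolation of \eqref{sgld}, with the drift frozen on each step, so that
$\bar\theta_{j\eta}=\theta_j$.

\begin{lemma}\label{L:disc}
There is an absolute constant $c$ such that, for $\eta\le N^{-c}$, the laws of
$\bar\theta$ and $\Theta$ on $[0,\tau]$ are within $1/d$ in total variation. Moreover,
$\E\big[|\bar\theta_t-\theta_j|+|\cE(\bar\theta_t)-\cE(\theta_j)|\big]\le1/d$ for
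$t\le\tau$ and $j=\lfloor t/\eta\rfloor$.
\end{lemma}

\begin{lemma}\label{L:energy}
We have $\int_0^\tau\mathcal I(t)\,\mathrm dt\lesssim\beta$, and
$\Prob(V_t\notin\cV_0)\lesssim\tau^{-15}$ for every $t\le\tau$.
\end{lemma}

The last layer has weight decay $N$, so it relaxes to its conditional equilibrium much
faster than the other layers move. This lets us use Proposition~\ref{P:force} along the
dynamics. For a vector field $F=F(W)$ put
\[
 \cA F=\dv F-d\,\langle W,F\rangle+\frac\beta2\,\partial_FL .
\]

\begin{lemma}\label{L:stein}
There is $\iota\ge0$ with $\int_0^\tau\iota(t)\,\mathrm dt\lesssim\tau^{-40}$ such
that, for every $C^1$ vector field $F$ supported in $\cW$ and almost every $t\le\tau$,
\begin{equation}\label{stein}
 \Big|\mu_t\Big(\chi\,\big\langle\nabla_W\log\tfrac{\mu_t}\pi,F\big\rangle\Big)
 +\mu_t(\chi\,\cA F)\Big|\le C\mu_t\big(\chi\err(F)\big)+\iota(t)\sup|F| .
\end{equation}
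Moreover,
$\mu_t\big(\chi\mathbf 1_{\cW}\|f_\theta-G_W\|^2\big)\lesssim d^{-3/4}+\mathcal I(t)/N$.
\end{lemma}

The next lemma keeps the first layer well conditioned, although the algorithm contains
no projection or normalization.

\begin{lemma}\label{L:barrier}
Let $J\ge32s$ be smooth on $\cW$, with $J=\infty$ elsewhere. Fix $\epsilon\in(0,1]$, and
suppose that on $\{1\le J\le2\}$
\[
 \cA\nabla J\le-d/2,\qquad|\nabla J|^2\lesssim d^{1-\epsilon},\qquad\err(\nabla J)=o(d).
\]
Then $\Prob(J(W_t)\ge2)\le\Prob(J(W_0)>1)+O(1/d)$ for all $t\le\tau$. In addition,
$\cA\nabla s=-4ds+O(1)$ and $D_{\nabla s}=0$ on $\cW$, and
\begin{equation}\label{gram}
 \Prob\big(s(W_t)\ge1/16\big)=O(1/d)\qquad\text{for all }t\le\tau .
\end{equation}
\end{lemma}

The last lemma is the source of the learning. For $\rho\in[d^{-2},1/3]$ define
\[
 F_\rho(W)=W\,U(Q+\rho I)^{-1}U^\top(I-\Pi).
\]
In an eigenbasis of $Q$ put
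\[
 \nu_i=\frac{1-\lambda_i}{\lambda_i+\rho},\qquad Z=\sum_i\nu_i,\qquad
 \Gamma=\sum_\alpha|g_\alpha|^2\lambda^\alpha\,(\alpha\cdot\nu).
\]

\begin{lemma}\label{L:rot}
On $\cW$ we have $F_\rho W^\top=0$, $|F_\rho|^2\le2Z$, and
\[
 \dv F_\rho\ge Z-kd,\qquad\tfrac12\partial_{F_\rho}L=\Gamma,\qquad
 \|D_{F_\rho}\|^2\le(1+\omega Z)\Gamma+\negl .
\]
If $\rho\le\lambda_{\min}\le1-\delta$ with $\delta\le1/2$, then
$\Gamma\ge c_0\,2^{-D_0-1}\delta\,\rho^{\ell-1}$.
\end{lemma}

The term $Z$ is the repulsion caused by the noise, and $\beta\Gamma$ is the signal.
They compete with the entropic pull $kd$. The repulsion wins when
$\lambda_{\min}\ll1/d$. The signal wins at all larger overlaps as soon as
$\beta\gg d^\ell$.

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\delta=\varepsilon/(4+4\sum_\alpha|\alpha||g_\alpha|^2)$,
$M=12(k+2)/\varepsilon$ and $\rho=1/(Md)$. Let $\zeta=\zeta(s(W))\in[0,1]$ be a smooth
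cutoff, equal to $1$ for $s\le1/16$ and to $0$ for $s\ge1/4$. We apply \eqref{stein}
to $F=\zeta F_\rho$.

Since $F_\rho W^\top=0$, the field $F_\rho$ is orthogonal to $W$ and to $\nabla s$.
Lemma~\ref{L:rot} therefore gives $\cA F\ge\zeta(\beta\Gamma+Z-kd)$. It also gives
\[
 \err(F)\le\zeta\Big(d^{1/4}\sqrt{2Z}+\omega^{-1}\sqrt{\beta\Gamma(1+\omega Z)}+1\Big),
\]
so $C\err(F)\le\zeta\big(\frac14(\beta\Gamma+Z)+d\big)$ for large $d$. By the
Cauchy--Schwarz inequality, the first term in \eqref{stein} is at most
$\frac14\mu_t(\chi\zeta Z)+2\mathcal I(t)$ in absolute value. Hence
\[
 \tfrac12\,\mu_t\big(\chi\zeta(\beta\Gamma+Z)\big)
 \le(k+1)d+2\mathcal I(t)+C\sqrt d\,\iota(t).
\]
Average over $t$, using Lemma~\ref{L:energy} and $\tau\ge\beta$:
\begin{equation}\label{key}
 \frac1\tau\int_0^\tau\mu_t\big(\chi\zeta(\beta\Gamma+Z)\big)\,\mathrm dt\le2(k+2)d .
\end{equation}

Take $K_*=2^{D_0}M^\ell/(c_0\delta)$. If $\lambda_{\min}<\rho$, then
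$Z\ge(1-\rho)/(2\rho)\ge Md/3$. If $\rho\le\lambda_{\min}\le1-\delta$, then
$\beta\Gamma\ge Md/2$ by Lemma~\ref{L:rot}. By Lemma~\ref{L:energy} and \eqref{gram},
at each time we have $\chi=1$ and $s<1/16$ with probability $1-O(1/d)$. Markov's
inequality and \eqref{key} now give
\[
 \frac1\tau\int_0^\tau\mu_t(\lambda_{\min}\le1-\delta)\,\mathrm dt
 \le\frac{6(k+2)}M+o(1)=\frac\varepsilon2+o(1).
\]
By the last claim of Lemma~\ref{L:stein}, the time-averaged probability that
$\|f_\theta-G_W\|^2>\varepsilon/4$ is $o(1)$. Combining this with \eqref{pyth}, at a
uniformly random time the diffusion satisfies
\[
 \cE\le\varepsilon/2,\qquad Q\succeq(1-\varepsilon/4)I,\qquad s<1/16
\]
with probability at least $1-\varepsilon/2-o(1)$. Since $Q$ is Lipschitz on $\cW$,
Lemma~\ref{L:disc} transfers the conclusion to the iterates. The samples excluded by
Lemma~\ref{L:emp} have negligible probability.
\end{proof}

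\begin{proof}[Proof of Theorem \ref{T2}]
Let $\epsilon=\delta/\ell_0$, which is less than $1$ because $\beta\ge d$. Let
$\rho=d^{\epsilon-1}$, so that $\beta\rho^{\ell_0-1}\le d^{1-\epsilon}$. We apply
Lemma~\ref{L:barrier} to $J=32s+\rho^{-1}\tr Q$.

Let $T_j$ be the Hermite tensor of order $j$ of $g(U^\top x)$. It lies in
$(\operatorname{range}U)^{\otimes j}$, and the corresponding tensor of $G_W$ is
$\Pi^{\otimes j}T_j$. The operator norm of $\Pi U$ is $\lambda_{\max}^{1/2}$, and
$T_j=0$ for $1\le j<\ell_0$. Since $\sum_jj^2|T_j|^2<\infty$, we obtain on $\cW$
\[
 \|D_H\|\lesssim(\tr Q)^{(\ell_0-1)/2}|H|,\qquad
 |\partial_HL|\le2\|G_W-\sP g\|\,\|D_H\|\lesssim(\tr Q)^{\ell_0-1/2}|H| .
\]
As $\tr Q=|\Pi U|^2$, we also have $|\nabla\tr Q|^2\lesssim\tr Q$ and
$\langle W,\nabla\tr Q\rangle=0$.

To compute the Laplacian, write $W=(W_\parallel,W_\perp)$ with $W_\parallel=WU$. Then
\[
 \tr Q=\tr\big[W_\parallel^\top(W_\parallel W_\parallel^\top
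 +W_\perp W_\perp^\top)^{-1}W_\parallel\big].
\]
The only term of $\Delta\tr Q$ that is not $O(1)$ comes from
$\Delta(W_\perp W_\perp^\top)=2(d-k)I_q$. Therefore
\[
 \Delta\tr Q=-2(d-k)\,|(WW^\top)^{-1}W_\parallel|^2+O(1)\le-(d-k)\tr Q+O(1).
\]
On $\{1\le J\le2\}$ we have $\tr Q\le2\rho$, and the estimates above give
\[
 |\nabla J|^2\lesssim d^{1-\epsilon},\qquad
 \cA\nabla J\le-(d-k)J+O(d^{1-\epsilon}),\qquad
 \err(\nabla J)\lesssim d^{3/4}+d^{1-\epsilon}.
\]
At time zero, $\E s=O(1/d)$ and $\E\tr Q=qk/d$. By Lemmas \ref{L:barrier} and
\ref{L:disc}, $\tr Q(\theta_j)\le2\rho$ with probability $1-o(1)$, uniformly in $j$. On
this event \eqref{mehler} and \eqref{pyth} give
$\cE(\theta_j)\ge(1-2\rho)\|g-\sP g\|^2$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A staircase}

Let $g(z)=k^{-1}\sum_{i\le k}\prod_{j\le i}\tanh z_j$. Given a proper subspace
$\cS\subset\R^k$, let $i$ be the first index whose coordinate vector is not in $\cS$.
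The Hermite component of $g$ of degree $i$ is a non-zero multiple of $z_1\cdots z_i$
plus a function of $z_1,\dots,z_{i-1}$. It thus has a part of degree exactly one in
$\cS^\perp$, and so $\ell=1$.

SGLD learns this model from $O(d^{2+\kappa})$ samples, in a time whose exponent does not
depend on $k$. In contrast, the last summand of $g$ is orthogonal to all polynomials of
degree below $k$. It lies beyond the polynomial approximation barrier of kernel methods
with $n\le d^{k-\delta}$ samples, cf.\ \cite{GMMM}.

\subsection{Arbitrary links}

Let $X\sim\mathcal N(0,I_d)$ and $z=U^\top X$. Let $Y$ be real with $\E Y^2<\infty$, and
suppose that its conditional law given $X$ is a fixed function of $z$, with $k$ minimal.
Following \cite{DLB}, define the \emph{generative leap} $\ell_*$ as in
Definition~\ref{def:leap}, with the condition $g_\alpha\neq0$ replaced by
$\E[\He_\alpha(z)\mid Y]\neq0$.

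We preprocess each training example in two familiar ways.
\begin{itemize}
\item Split $\R$ into the dyadic intervals of length $2^{-m}$ in $[-m,m)$ and the two
remaining half-lines. Replace $Y$ by the one-hot vector $Y^\flat$ of its cell.
\item Replace $X$ by $X^\flat=\varrho X+\sqrt{1-\varrho^2}X'$, where $\varrho\in(0,1)$
and $X'$ is an independent standard Gaussian vector.
\end{itemize}
Let $y^\flat$ be the vector of left endpoints of the cells, with the value $0$ for the
half-lines.

\begin{corollary}\label{C1}
For every $\varepsilon\in(0,1)$ there are $m$, $\varrho$ and $K_*$, independent of $d$
and $U$, with the following property. Train the network on $(X^\flat,Y^\flat)$ under
Assumption~\ref{A2}, with $\beta\ge K_*d^{\ell_*}$ and $d$ large. Then a uniformly
chosen iterate $\theta$ satisfies, with probability at least $1-\varepsilon$,
\[
 \E_X\big|y^\flat\cdot f_\theta(X)-\E[Y\mid X]\big|^2\le\varepsilon .
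\]
Thus $O(d^{\ell_*+1+\kappa})$ samples and $d^{O(\ell_*)}$ steps suffice.
\end{corollary}

\begin{proof}
The link $g$ of $(X^\flat,Y^\flat)$ is the Ornstein--Uhlenbeck smoothing of the bounded
function $\E[Y^\flat\mid z]$. So it has bounded derivatives of all orders, and
$g_\alpha=\varrho^{|\alpha|}\E[Y^\flat\He_\alpha(z)]$. The partitions are nested and
generate the Borel sets. By martingale convergence and compactness of $O(k)$, the leap
of $g$ is at most $\ell_*$ for large $m$. For large $m$, and then $\varrho$ close to
$1$, the function $y^\flat\cdot g$ is within $\sqrt\varepsilon/2$ of $\E[Y\mid z]$ in
$L^2$. Apply Theorem~\ref{T1} with accuracy $\varepsilon/(4+4|y^\flat|^2)$.
\end{proof}

\subsection{Deep ReLU networks}

\begin{corollary}
Let $Y=\phi(U^\top X)$, where $\phi$ is a fixed non-zero ReLU network without biases, of
any depth. Then $\ell_*\le2$. Hence SGLD learns $\phi(U^\top\cdot)$ to any fixed accuracy
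from $O(d^{3+\kappa})$ samples, in $O(d^{c''})$ steps, where $c''$ is an absolute
constant.
\end{corollary}

Learnability in a time whose exponent does not depend on the network or the accuracy was
proved in \cite{CKM}, by a purpose-built algorithm with a better sample bound. Here it is
achieved by training a neural network. The inequality $\ell_*\le2$ is known
\cite{CKM,DLB}, and we recall the short argument.

\begin{proof}
We may assume that $k$ is minimal. Let $\cS$ be a proper subspace, and write
$z=z_\cS+z_\perp$. The function $\phi(z)-\phi(z_\cS)$ is continuous, positively
homogeneous and not identically zero. So the event $\{|Y-\phi(z_\cS)|>t\}$ has positive
probability for every $t$. On this event $|z_\perp|>t/\mathrm{Lip}(\phi)$. Taking $t$
large shows that
\[
 \E\big[\,|z_\perp|^2-\dim\cS^\perp\ \big|\ Y,z_\cS\big]\neq0 .
\]
Testing against functions of $Y$ times Hermite polynomials of $z_\cS$ yields an index
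$\alpha$ of degree two in $\cS^\perp$ with $\E[\He_\alpha(z)\mid Y]\ne0$.
\end{proof}

\section{Conclusions}

On Gaussian multi-index data, Langevin training of a multilayer network finds
approximate global minimizers of the population risk in time polynomial in the
dimension. The exponent is governed by the leap, and so is the required temperature.

The result has limitations. The first layer has constant width, the second is very wide,
and the constants depend on the link in a non-explicit way. The absolute constant in the
running time is large. Our sample exponent $\ell+1+\kappa$ exceeds the value
$\max(\ell-1,1)$ conjectured in \cite{ABM23} for online SGD, so the sharp form of that
conjecture is not settled here.

\appendix
\section{Proofs}

\subsection{Complementary details to Section \ref{sec:pre}: the network}

\begin{proof}[Proof of Lemma \ref{L:approx}]
(a) The derivative bounds follow from $|v_i|\le2\omega^2$ and the Cauchy--Schwarz
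inequality. Multiply $t\mapsto\tanh(v_i\cdot(t,1))$ by a fixed smooth cutoff that equals
$1$ on $[-1,1]^q$ and is supported in $(-3,3)^q$. Expand the product in a Fourier series
on that cube. Its derivatives of order $j$ are $O(\omega^{2j})$ for every $j$, so the
frequencies above $\omega^3$ are negligible in $C^1$. The remaining frequencies span a
space of dimension $O(\omega^{3q})$. Now substitute $t=\tanh z$.

(b) The event $|Hx|^2>\omega$ has negligible probability, so
$\|\dot\phi\|^2\le\omega\|\nabla\phi\|^2+\negl$. Whiten $Wx$ and split the Hermite
expansion of $\phi$ at degree $\omega^5$. For every $j$,
\[
 \|\nabla\phi\|^2\lesssim\omega^5\|\phi\|^2+\omega^{5(1-j)}\|\nabla^j\phi\|^2
 \lesssim\omega^5\|\phi\|^2+d^2\omega^{5-j}.
\]

(c) We may take $\psi$ scalar. We use a Fourier representation in the manner of
\cite{Bar}. Let $\zeta_0$ be a smooth cutoff, equal to $1$ on $[-1,1]$ and supported in
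$[-2,2]$. With $r_0=\frac1{16}\log\omega$, define $\Psi\in C_c^\infty((-1,1)^q)$ by
\[
 \Psi(\tanh z)=\psi(z)\prod_i\zeta_0(z_i/r_0).
\]
Since $r_0\asymp\log d$, the functions $\psi(z)$ and $\Psi(\tanh z)$ differ negligibly in
$\|\cdot\|$. On the support of $\Psi$ we have $1-|t_i|\gtrsim\omega^{-1/4}$. Hence
$|\nabla^j\Psi|\lesssim\omega^{j/4}\log\omega$, and uniformly in $t$,
\[
 \Psi(t)=\int_{|v|\le\sqrt\omega}\hat\Psi(v)e^{\mathrm iv\cdot t}\,\mathrm dv+\negl,
 \qquad|\hat\Psi|\lesssim\log\omega .
\]
Let $c_1=\int\operatorname{sech}^2(\sigma)e^{-\mathrm i\sigma}\mathrm d\sigma$, which is
positive, and let $\varpi(v_0)=-c_1^{-1}e^{-\mathrm iv_0}\zeta_0(v_0/\omega)$. For
$|\sigma|\le\sqrt{q\omega}$, integration by parts gives
\[
 \int\tanh(\sigma+v_0)\,\varpi'(v_0)\,\mathrm dv_0=e^{\mathrm i\sigma}+\negl .
\]
On $\{|v|\le\sqrt\omega,\ |v_0|\le2\omega\}$ the density of
$\mathcal N(0,\omega^2I_{q+1})$ is at least a constant times $\omega^{-q-1}$. Taking real
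parts, we obtain a function $\mathsf a$ with $|\mathsf a|\le\omega^{2q}$ such that
\[
 \big\|\psi-\E_{v\sim\mathcal N(0,\omega^2I_{q+1})}[\mathsf a(v)\tanh(v\cdot h)]\big\|
 =\negl .
\]

Regard $\sK$ and $\sK_V$ as integral operators on $L^2(\mathcal N(0,WW^\top))$. The ridge
regression formula reads
\[
 \min_a\big\{\beta^8\|f_a-\psi\|^2+|a|^2\big\}
 =\beta^8\big\langle\psi,(I+\beta^8\sK_V)^{-1}\psi\big\rangle .
\]
The same formula at infinite width, together with the function $\mathsf a$, shows that
the right side is $O(\omega^{4q})$ when $\sK_V$ is replaced by $\sK$. The density of
$\mathcal N(0,WW^\top)$ is at most $2^q$ times that of $\mathcal N(0,2I_q)$, so
$\|\sK_V-\sK\|_{\rm op}\lesssim\beta^{-16}$. By the resolvent identity, the replacement
changes the right side by $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:emp}]
The first claim is a Gaussian tail bound. Each $\varphi\in\mathcal F$ has
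sub-exponential norm $O(\omega^{4q+6})=O(\omega^{6q})$. Splitting according to whether
$|\varphi|\le\omega^{7q}$ gives, uniformly in $m\ge2$,
\[
 \sP|\varphi|^m\le m!\,\omega^{7q(m-2)}\big(\|\varphi\|^2+\negl\big).
\]
Let $t=d\log^2d$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
 |\sP_n\varphi-\sP\varphi|\lesssim\big(\|\varphi\|+\negl\big)\sqrt{t/n}+\omega^{7q}t/n .
\]
Since $\beta t/n\le d^{-\kappa}\log^2d\le\omega^{-9q}$, this implies \eqref{bern} for a
fixed $\varphi$.

By Lemma~\ref{L:approx}(a), up to a negligible error, $\varphi$ is determined by $O(d)$
coordinates for the matrices $W,H$ and $O(\omega^{3q})$ coordinates for the functions
$f_a$. Their ranges are polynomial in $d$, and so are the Lipschitz constants on
$\{|x|\le2\sqrt d\}$. Hence $\mathcal F$ has a $\beta^{-4}$-net of cardinality
$e^{O(d\log d)}$ for the supremum norm on this set. The complement contributes
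negligibly to $\sP\varphi$ and to $\|\varphi\|$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:force}]
By homogeneity we take $|H|=1$. Let $\psi=\partial_Hg_W$ and $r_*=y-G_W$, so that
$D_H=\psi+\dot g_W$. By \eqref{gW}, the derivatives of $g_W$ are bounded, and those of
$\psi$ grow at most linearly. Lemma~\ref{L:approx}(c) gives approximations
$f_0=f_{a_0}$ of $g_W$ and $f_1=f_{a_1}$ of $\psi$, with
$|a_0|,|a_1|\lesssim\omega^{2q}$. Put
\[
 r=y-f_0,\qquad D=f_1+\dot f_0 .
\]
By Lemma~\ref{L:approx}, with part (b) applied to $f_0-g_W$,
\begin{equation}\label{close}
 \|r-r_*\|+\|D-D_H\|\lesssim\beta^{-3},\qquad|r|\lesssim\omega^{2q},\qquad
 |D|\lesssim\omega^{2q+2}(1+|Hx|).
\end{equation}
For $e=f_a$ we have $\sP[r_*\cdot e]=0$ for every $W$. Also
$\|r_*\|^2=\|y\|^2-L$. Differentiating these two identities in the direction $H$ gives
\begin{equation}\label{pop}
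 \sP[e\cdot D_H-r_*\cdot\dot e]=0,\qquad\sP[r_*\cdot D_H]=\tfrac12\partial_HL .
\end{equation}

\emph{Step 1: empirical estimates.} For $e=f_a$ put $\tn a^2=|a|^2+\beta\|e\|_n^2$. We
claim that
\begin{gather}
 \beta\|e\|^2\lesssim\tn a^2,\qquad\beta\|\dot e\|_n^2\lesssim\omega^6\tn a^2,
 \label{e1}\\
 \beta\,|\sP_n[r\cdot e]|+\beta\,|\sP_n[e\cdot D-r\cdot\dot e]|\lesssim\tn a,\label{e2}\\
 \beta\,\big|\sP_n[r\cdot D]-\tfrac12\partial_HL\big|
 \lesssim\omega^{-1}\sqrt\beta\,\|D_H\|+1 .\label{e3}
\end{gather}
It suffices to take $|a|=1$, so that $|e|\le1\le\tn a$. The first bound in \eqref{e1}
follows from \eqref{bern} with $\varphi=|e|^2$, for which $\|\varphi\|\le\|e\|$.
Lemma~\ref{L:approx}(b) then gives $\beta\|\dot e\|^2\lesssim\omega^6\tn a^2$. The second
bound follows from \eqref{bern} with $\varphi=|\dot e|^2$, for which
$\|\varphi\|\lesssim\omega^3\|\dot e\|+\negl$.

By \eqref{close} and \eqref{pop}, the two functions in \eqref{e2} have mean
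$O(\beta^{-2})$ under $\sP$. Their norms are $O(\omega^{2q+3}\|e\|)+\negl$. So
\eqref{bern} and \eqref{e1} give \eqref{e2}. Finally, \eqref{e3} follows from
\eqref{bern}, \eqref{close} and \eqref{pop}, since
$\|r\cdot D\|\lesssim\omega^{2q}(\|D_H\|+\beta^{-3})$.

\emph{Step 2: the conditional law.} Write the normalized last layer as $a_0+a$, so that
the network is $f=f_0+e$. Up to a constant, the conditional potential of $a$ is
\[
 \tfrac12\tn a^2-\beta\,\sP_n[r\cdot e]+\langle a_0,a\rangle .
\]
So $a$ is Gaussian, and its fluctuation is standard for the norm $\tn\cdot$. By
\eqref{e2}, its mean $\bar a$ satisfies $\tn{\bar a}\lesssim\omega^{2q}$.

Consider the three linear maps sending $a$ to $\sqrt\beta\,e\in L^2(\sP)$, to
$\sqrt\beta\,e\in L^2(\sP_n)$ and to $\omega^{-3}\sqrt\beta\,\dot e\in L^2(\sP_n)$. By
\eqref{e1}, each has operator norm $O(1)$ with respect to $\tn\cdot$. By
Lemma~\ref{L:approx}(a), each is within negligible Hilbert--Schmidt distance of a map of
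rank $O(\omega^{3q})$. So their squared Hilbert--Schmidt norms are $O(\omega^{3q})$, and
\begin{equation}\label{therm}
 \beta\,\E^{W,V}\big[\|e\|^2+\|e\|_n^2+\omega^{-6}\|\dot e\|_n^2\big]\lesssim\omega^{4q}.
\end{equation}
Together with \eqref{close} and $\|\dot f_0\|_n\lesssim\omega^{2q+2}\sqrt d$, this proves
the second and third claims of the proposition.

\emph{Step 3: the force.} We have $\partial_HR=\sP_n[(f-y)\cdot\dot f]$, where $f-y=e-r$
and $\dot f=D+\dot e-f_1$. Thus
\[
 \beta\,\partial_HR=-\beta\sP_n[r\cdot D]+\beta\sP_n[e\cdot D-r\cdot\dot e]
 +\beta\sP_n[e\cdot\dot e]-\beta\sP_n[(f-y)\cdot f_1].
\]
The first term is given by \eqref{e3}. The second is linear in $a$, so its mean is
$O(\tn{\bar a})$ by \eqref{e2}. The mean of the third is $O(\omega^{4q+3})$ by
\eqref{therm}. The derivative of the conditional potential in the direction $a_1$ has
mean zero. Hence the mean of the fourth term equals
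$\langle a_0+\bar a,a_1\rangle=O(\omega^{4q})$. It remains to note that
$\omega^{4q+3}\le d^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:rot}]
Clearly $F_\rho W^\top=0$. For every invertible $q\times q$ matrix $E$ we have
$F_\rho(EW)=EF_\rho(W)$. So the divergence of $F_\rho$ and the motion it induces on $\Pi$
depend only on $\Pi$, and we may assume $WW^\top=I$. On $\cW$ this changes $|F_\rho|^2$
by a factor of at most $2$.

Put $S=U(Q+\rho I)^{-1}U^\top$ and
$\sigma_i=\sqrt{\lambda_i(1-\lambda_i)}/(\lambda_i+\rho)$. Then $\sigma_i^2\le\nu_i$ and
\[
 \tr(S(I-\Pi))=Z,\qquad Z':=\tr(S\Pi)=\sum_i\frac{\lambda_i}{\lambda_i+\rho}\le k,\qquad
 |F_\rho|^2=\sum_i\sigma_i^2\le Z .
\]
We have $\partial_H\Pi=W^\top H(I-\Pi)+(I-\Pi)H^\top W$ and
$\partial_HS=-S(\partial_H\Pi)S$. Therefore
\begin{align*}
 \partial_HF_\rho={}&HS(I-\Pi)-WSW^\top H(I-\Pi)S(I-\Pi)-F_\rho H^\top F_\rho\\
 &-WSW^\top H(I-\Pi)-F_\rho H^\top W .
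\end{align*}
The maps $H\mapsto E_1HE_2$ and $H\mapsto E_1H^\top E_2$ have traces $\tr E_1\tr E_2$ and
$\langle E_1,E_2\rangle$, respectively. Since $q\ge k+2$,
\[
 \dv F_\rho=qZ-Z'Z-|F_\rho|^2-(d-q)Z'\ \ge\ (q-k-1)Z-kd\ \ge\ Z-kd .
\]

Along $F_\rho$ the projection moves with velocity
$\sum_i\sigma_i(w_iw_i'^\top+w_i'w_i^\top)$. So $w_i$ turns towards $w_i'$ at speed
$\sigma_i$, and $\sqrt{\lambda_i}$ has derivative $\sqrt{\lambda_i}\,\nu_i$.
Differentiating \eqref{mehler} gives
\[
 D_{F_\rho}=\sum_\alpha g_\alpha\lambda^{\alpha/2}\Big[(\alpha\cdot\nu)\He_\alpha
 +\sum_i\sigma_i\,(w_i'\cdot x)\,\partial_i\He_\alpha\Big].
\]
All these terms are orthogonal. Hence
$\frac12\partial_{F_\rho}L=\sP[G_W\cdot D_{F_\rho}]=\Gamma$, and
\[
 \|D_{F_\rho}\|^2=\sum_\alpha|g_\alpha|^2\lambda^\alpha
 \Big[(\alpha\cdot\nu)^2+\sum_i\alpha_i\sigma_i^2\Big].
\]
For $|\alpha|\le\omega$ the bracket is at most $(1+\omega Z)(\alpha\cdot\nu)$. The terms
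with $|\alpha|>\omega$ are negligible, because $g$ is smooth and $\nu_i\le d^2$.

For the last claim, let $I=\{i:\lambda_i\le1-\delta\}$. Take $\alpha$ as in \eqref{leap},
and $i\in I$ with $\alpha_i\ge1$. Then $\lambda_i\nu_i\ge\delta/2$. Among the remaining
factors of $\lambda^\alpha$, at most $\ell-1$ have their index in $I$, and each of these
is at least $\rho$. The others are at least $1/2$. So
$\lambda^\alpha(\alpha\cdot\nu)\ge2^{-D_0-1}\delta\rho^{\ell-1}$, and \eqref{leap}
completes the proof.
\end{proof}

\subsection{Complementary details to Section \ref{sec:pre}: the diffusion}

The SDE \eqref{sde} does not explode. Indeed, the drift of $A$ is affine in $A$ with
bounded coefficients, the gradient $\nabla_VR$ is bounded in terms of $A$, and
$\nabla_WR$ is bounded in terms of $(V,A)$.

\begin{proof}[Proof of Lemma \ref{L:energy}]
The quantities $\KL(\mu\,|\,\pi)$ and $\beta\mu(R)+\KL(\mu\,|\,\gamma)$ differ by a
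constant. The de Bruijn identity
$\frac{\mathrm d}{\mathrm dt}\KL(\mu_t\,|\,\pi)=-\mathcal I(t)$, see
\cite[Section 5.2]{BGL}, therefore gives
\[
 \beta\mu_t(R)+\int_0^t\mathcal I(t')\,\mathrm dt'\le\beta\gamma(R)\le\beta(p+1)/2 .
\]
This proves the first claim, and shows that $\E R(\Theta_t)\lesssim1$.

Let $A^i$ be the $i$th column of $A$. We have $|\nabla_{A^i}R|\le\sqrt{2R}$ and
$|\nabla_{v_i}R|\lesssim\sqrt R\,|A^i|$. By variation of constants,
\[
 A^i_t=\tilde A^i_t-\beta\int_0^te^{-N(t-t')}\nabla_{A^i}R\,\mathrm dt',\qquad
 v_{i,t}=\tilde v_{i,t}-\beta\int_0^te^{-(t-t')/\omega^2}\nabla_{v_i}R\,\mathrm dt',
\]
where $\tilde A$ and $\tilde V$ are stationary Ornstein--Uhlenbeck processes with the
marginals of $\gamma$. Minkowski's inequality gives
\[
 \big(\E\max_i|A^i_t|^2\big)^{1/2}\lesssim\sqrt{\log N/N}+\beta/N\lesssim N^{-1/3}.
\]
Hence $\E\max_i|v_{i,t}-\tilde v_{i,t}|\lesssim\beta\tau N^{-1/3}$, and the same bound
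holds for $\E\sup|\sK_{V_t}-\sK_{\tilde V_t}|$.

The event $\max_i|\tilde v_{i,t}|>\omega^2-1$ has negligible probability. Since the rows
of $\tilde V_t$ are independent, $\E\|\sK_{\tilde V_t}-\sK\|_{L^2}\le N^{-1/2}$. By
Markov's inequality,
$\Prob(V_t\notin\cV_0)\lesssim\beta^{17}\tau N^{-1/3}\le\tau^{-15}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:stein}]
Integration by parts in $W$ gives
\[
 \mu_t\Big(\chi\,\big\langle\nabla_W\log\tfrac{\mu_t}\pi,F\big\rangle\Big)
 =\mu_t\Big(\chi\,\big(\beta\,\partial_FR+d\langle W,F\rangle-\dv F\big)\Big).
\]
By Proposition~\ref{P:force}, it remains to compare the conditional laws of
$a=\sqrt NA$, given $(W,V)$, under $\mu_t$ and under $\pi$. Let $\mathcal I_c(W,V)$ be
their relative Fisher information. Because of the rescaling,
$\mu_t(\mathcal I_c)\le\mathcal I(t)/N$. The second law is $1$-strongly log-concave. The
log-Sobolev and Talagrand inequalities \cite{BGL} therefore give a coupling $(a,a')$ with
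$\E|a-a'|^2\le\mathcal I_c$.

Let $W\in\cW$, $V\in\cV$ and $|H|=1$. Then $\|f_a-f_{a'}\|_n\le|a-a'|$ and
$\|\dot f_a-\dot f_{a'}\|_n\le d\,|a-a'|$. Since
$\partial_HR=\sP_n[(f_a-y)\cdot\dot f_a]$, the last claim of Proposition~\ref{P:force}
shows that the two conditional means of $\beta\,\partial_HR$ differ by at most
$C\beta d^2(\sqrt{\mathcal I_c}+\mathcal I_c)$. So \eqref{stein} holds with
\[
 \iota(t)=C\beta d^2\Big(\sqrt{\mathcal I(t)/N}+\mathcal I(t)/N\Big).
\]
Lemma~\ref{L:energy} gives $\int_0^\tau\iota\lesssim\tau^4N^{-1/2}\le\tau^{-40}$. The
last claim follows from the same coupling and Proposition~\ref{P:force}, since
$\|f_a-f_{a'}\|\le|a-a'|$ and $\beta\ge d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:barrier}]
Let $\vartheta$ be smooth, concave and non-decreasing on $[0,\infty)$, with
$\vartheta(0)=0$ and $\vartheta=1$ on $[1,\infty)$. Put $J_+=(J-1)_+$ and
$\varphi=1-\vartheta(J_+^m)$ for a large fixed $m$. Then $\varphi=1$ on $\{J\le1\}$ and
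$\varphi=0$ on $\{J\ge2\}$. By the hypotheses and the concavity of $\vartheta$,
\[
 \cA\nabla\varphi-C\err(\nabla\varphi)
 \ge m\,\vartheta'(J_+^m)\,J_+^{m-2}\Big(\frac d4J_+-Cm\,d^{1-\epsilon}\Big)
 \ge-C_m\,d^{\,1-\epsilon(m-1)} .
\]
The last step holds because the bracket is negative only when
$J_+\lesssim d^{-\epsilon}$.

The Fokker--Planck equation gives
\[
 \frac{\mathrm d}{\mathrm dt}\mu_t(\varphi\chi)
 =-\mu_t\Big(\big\langle\nabla(\varphi\chi),\nabla\log\tfrac{\mu_t}\pi\big\rangle\Big).
\]
Apply \eqref{stein} to the $W$-component. For the $V$-component use
$|\nabla\chi|\le\mathbf 1_{\cV_0^c}$. This yields
\[
 \frac{\mathrm d}{\mathrm dt}\mu_t(\varphi\chi)\ge-C_m\,d^{\,1-\epsilon(m-1)}
 -C_m\sqrt d\,\iota(t)-\sqrt{\Prob(V_t\notin\cV_0)\,\mathcal I(t)} .
\]
For $m$ large, the integral of the right side over $[0,\tau]$ is $O(1/d)$, by Lemmas
\ref{L:energy} and \ref{L:stein}. Finally, $\Prob(J(W_t)<2)\ge\mu_t(\varphi\chi)$ and
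$\mu_0(\varphi\chi)\ge\Prob(J(W_0)\le1)-O(1/d)$. This proves the first claim.

The direction $\nabla s=4(WW^\top-I)W$ does not change the row space. So
$D_{\nabla s}=0$ and $\partial_{\nabla s}L=0$. On $\cW$,
\[
 \Delta s=4d\tr(WW^\top-I)+O(1),\qquad\langle W,\nabla s\rangle=4s+4\tr(WW^\top-I).
\]
Hence $\cA\nabla s=-4ds+O(1)$. Taking $J=32s$ and $\epsilon=1$, and using
$\E s(W_0)=O(1/d)$, we obtain \eqref{gram}.
\end{proof}

\subsection{Complementary details to Section \ref{sec:pre}: the discretization}
\label{app:disc}

\begin{proof}[Proof of Lemma \ref{L:disc}]
In this proof $\|\cdot\|_m$ is the $L^m(\Prob)$ norm, and $P$ denotes a power of $N$ whose
exponent depends only on $m$. Only an absolute number of moments is used.

Let $\phi_j=\tanh(V_jh(W_jx_{j+1}))$, so that $|\phi_j|^2\le N$. The last layer obeys
\[
 A_{j+1}=A_j\big((1-\eta N)I-\eta\beta\phi_j\phi_j^\top\big)
 +\eta\beta\,y_{j+1}\phi_j^\top+\sqrt{2\eta}\,\xi^A_{j+1},
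\]
and the matrix in parentheses is a contraction. For $m\ge2$ and $\xi$ centred and
independent of $E$, one has $\|E+\xi\|_m^2\le\|E\|_m^2+(m-1)\|\xi\|_m^2$. Hence
$\|A_{j+1}\|_m^2\le(\|A_j\|_m+\eta P)^2+\eta P$, and so $\|A_j\|_m\le P$ for $j\le T$.

The gradients of the loss in $V$ and in $W$ are at most $P(1+|A|)^2$ and
$P(1+|A|)^2|V||x|$. The same argument, applied first to $V$ and then to $W$, gives
$\max_{j\le T}\|\theta_j\|_m\le P$. Consequently
$\|\bar\theta_t-\theta_j\|_m\le P\sqrt\eta$. Since $|\nabla\cE|$ and $|\nabla^2u|$ are at
most $P(1+|\theta|)^4$, this proves the second claim. It also gives
$\E|\nabla u(\bar\theta_t)-\nabla u(\theta_j)|^2\le P\eta$.

Let $e_j=\nabla\hat u(\theta_j;x_{j+1},y_{j+1})-\nabla u(\theta_j)$. Let $\mathsf m$ and
$\mathsf m'$ be its conditional laws given the path of $\bar\theta$ up to times $j\eta$
and $t$. Then $\mathsf m$ is centred. Between these times $e_j$ is observed through a
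Gaussian channel, so $\E\KL(\mathsf m'\,|\,\mathsf m)\le\eta\E|e_j|^2/4$. Put
\[
 \mathsf h^2=\int\big(\sqrt{\mathrm d\mathsf m}-\sqrt{\mathrm d\mathsf m'}\big)^2
 \le2\wedge\KL(\mathsf m'\,|\,\mathsf m).
\]
By the Cauchy--Schwarz inequality,
$|\mathsf m'(e_j)|^2\le2\mathsf h^2\,(\mathsf m+\mathsf m')(|e_j|^2)$. Therefore
\[
 \E|\mathsf m'(e_j)|^2\le4\|e_j\|_4^2\,(\E\mathsf h^4)^{1/2}\le P\sqrt\eta .
\]

In its own filtration, $\bar\theta$ is an It\^o process with drift
$-\nabla u(\theta_j)-\mathsf m'(e_j)$. Girsanov's theorem, with the usual localization,
bounds the relative entropy of its law with respect to that of $\Theta$ by
\[
 \frac14\int_0^\tau
 \E\big|\nabla u(\bar\theta_t)-\nabla u(\theta_j)-\mathsf m'(e_j)\big|^2\,\mathrm dt
 \le P\sqrt\eta .
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{R:tame}]
Given the state and the data point, one step of either algorithm is Gaussian with
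covariance $2\eta I$. The two means differ by at most
$\eta^{3/2}|\theta_j|^{2r}|\nabla\hat u|$. By the chain rule and the moment bounds above,
the relative entropy of the law of SGLD with respect to that of the tamed algorithm is at
most $\eta N^{C(r)}$. For $\eta\le N^{-c(r)}$ the two laws are therefore within $1/d$ in
total variation, and the proofs of both theorems are unaffected.
\end{proof}

\end{document}
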